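# Lipschitz Noise Is No Universal Substitute for Tikhonov Regularization in Infinite-Dimensional Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, a convex gradient flow with square-integrable noise converges weakly to a minimizer, and a well-tuned Tikhonov term makes the convergence strong. We ask whether a well-chosen diffusion term could do the work of the Tikhonov term. On every infinite-dimensional separable Hilbert space, we construct a convex function $f$ with Lipschitz gradient and unique minimizer $0$, and we study its translates $f(\cdot-a)$. Fix any initial point, any diffusion term that is Lipschitz in the state, and any integrable Tikhonov parameter, all coefficients being locally bounded in time. We show that, for all $a$ outside a meagre set, strong convergence to the minimizer has probability zero. No decay of the noise is assumed.

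Without a Tikhonov term, the Lipschitz modulus $\ell(t)$ of the diffusion term gives a sharp threshold. If $\ell\in L^2$, which includes every additive noise, the only exception is the constant trajectory at the minimizer. If $\ell$ is bounded and not in $L^2$, a suitable noise with this modulus gives almost sure strong convergence for all $a$ in a prescribed countable union of compact sets.

## 1. Introduction

### 1.1 Problem statement

Let $\mathbb H$ be an infinite-dimensional separable real Hilbert space. Let $F:\mathbb H\to\mathbb R$ be convex, with Lipschitz gradient and at least one minimizer. Maulen-Soto, Fadili and Attouch [1] minimize $F$ from noisy gradients through the dynamic

$$
dX(t)=-\nabla F(X(t))\,dt-\varepsilon(t)X(t)\,dt+\sigma(t,X(t))\,dW(t),\qquad X(0)=x_0. \tag{SDE-TA}
$$

They also allow a non-smooth term, which we will not need. Here $W$ is a cylindrical Brownian motion on a separable Hilbert space $\mathbb K$. Their hypothesis (H) requires $\sigma$ to be bounded and Lipschitz in $x$, uniformly in $t$.

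Suppose that $\sigma_\infty(t):=\sup_x\|\sigma(t,x)\|_{\rm HS}$ is square-integrable. For $\varepsilon\equiv0$, they obtain almost sure weak convergence. They obtain almost sure strong convergence under three conditions on $\varepsilon$, one of which is $\int_0^\infty\varepsilon=+\infty$ (see Theorem 2.1).

Without noise, Baillon's example [2] shows that the unregularized flow need not converge strongly. With noise, the matter is less clear, because Itô noise can be contracting. For instance, the solution of $dX=\ell(t)X\,dW$, with $W$ scalar, tends to zero almost surely when $\int\ell^2=+\infty$. In Stratonovich form this equation even contains a Tikhonov term, with $\varepsilon=\ell^2/2$. This raises the following question.

> Is there a diffusion term, possibly state-dependent and not square-integrable, for which (SDE-TA) converges strongly for every $F$, although $\int_0^\infty\varepsilon<+\infty$?

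We consider a class larger than (H). Throughout, $\varepsilon\ge0$ is measurable and locally bounded, and $\sigma:\mathbb R_+\times\mathbb H\to\mathcal L_2(\mathbb K;\mathbb H)$ is measurable and satisfies

$$
\begin{cases}\|\sigma(t,x)-\sigma(t,x')\|_{\rm HS}\le\ell(t)\|x-x'\|\quad\text{for all }t,x,x',\\ \ell\text{ and }\|\sigma(\cdot,0)\|_{\rm HS}\text{ are measurable and locally bounded.}\end{cases}\tag{$\mathrm H_\ell$}
$$

### 1.2 Contributions

The answer is negative, and the translates of a single function $f$ suffice to show it. This function is convex, its gradient is $1$-Lipschitz, and $\operatorname{argmin}f=\{0\}$. Write $X^a$ for the solution of (SDE-TA) with $F=f(\cdot-a)$. For given $\sigma$, $\varepsilon$ and $x_0\in\mathbb H$, set

$$
\mathcal E:=\Big\{a\in\mathbb H:\ \mathbb P\big(\lim_{t\to\infty}\|X^a(t)-a\|=0\big)>0\Big\}.
$$

Our main result, Theorem 4.1, states that $\mathcal E$ is meagre under $(\mathrm H_\ell)$ whenever $\varepsilon$ is integrable. Thus the condition $\int\varepsilon=+\infty$ of [1] cannot be traded for any choice of Lipschitz noise, even if one only asks for convergence with positive probability.

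We then take $\varepsilon\equiv0$ and determine when exceptions can occur. Theorem 4.3 shows that there are no nontrivial ones if $\ell\in L^2$. For this $f$, under any nonzero bounded additive noise, the trajectory almost surely converges weakly but not strongly if $\sigma_\infty\in L^2$, and is almost surely unbounded otherwise (Corollary 4.4). Theorem 5.1 shows that the condition $\ell\in L^2$ is sharp. It also shows that "meagre" cannot be replaced by "null for a given probability measure".

| Diffusion term | Tikhonov parameter | The set $\mathcal E$ | Reference |
|---|---|---|---|
| $\sigma=0$ | $\varepsilon\to0$, $\int\varepsilon=+\infty$ | equals $\mathbb H$ | [3] |
| any satisfying $(\mathrm H_\ell)$ | $\int\varepsilon<+\infty$ | is meagre | Theorem 4.1 |
| any satisfying $(\mathrm H_\ell)$ with $\ell\in L^2$ | $\varepsilon\equiv0$ | is contained in $\{x_0\}$ | Theorem 4.3 |
| a suitable one, for a given bounded $\ell\notin L^2$ | $\varepsilon\equiv0$ | contains a prescribed countable union of compact sets | Theorem 5.1 |

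*Table 1. Positions of the minimizer for which strong convergence has positive probability.*

### 1.3 Relation to prior work

Weak convergence of convex gradient flows is due to Bruck [4]. After Baillon [2], counterexamples to strong convergence were found for the proximal point method [5] and for projection methods [6, 7]. Recent examples treat Cesàro means [8] and FISTA [9]. All of these are deterministic. Comparison with the deterministic flow shows that a bad trajectory survives a noise of small total energy with positive probability. That argument does not give probability one, and it does not apply to large noise or to noise designed to help.

On the stochastic side, the closest work is [1]. Garrido, Pérez-Aros and Staudigl [10] weaken its conditions on $\varepsilon$ in finite dimension. Kassing, Weissmann and Döring [11] treat the discrete algorithm in Hilbert spaces. These works give sufficient conditions for convergence. We know of no earlier result that excludes strong convergence for all Lipschitz diffusion terms.

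Several of our ideas are classical. The construction of $f$ combines Moreau's decomposition [12] with Noether's principle that a symmetry yields a conserved quantity. As in [2, 6], the norm escapes along higher and higher coordinates. The proof of Theorem 4.1 is a gliding hump argument. Deducing almost sure non-convergence from a uniform escape probability follows Pemantle [13]. Theorem 5.1 builds on stabilization by multiplicative noise, for which see [14].

### 1.4 Organization of the paper

Section 2 fixes notation and recalls known results. Section 3 constructs $f$. Section 4 contains the two negative theorems, and Section 5 the positive one. Standard tools are stated in Appendix A.

## 2. Notation and Preliminaries

Fix an orthonormal basis $(e_k)_{k\ge1}$ of $\mathbb H$. Let $P_k$ be the orthogonal projection onto $\operatorname{span}(e_1,\dots,e_k)$, and let $Q_k=I-P_k$. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. A set is meagre if it is a countable union of nowhere dense sets. Its complement is then dense. Constants $c,C>0$ may change from line to line.

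### 2.1 Deterministic results on the gradient flow

The semigroup $(\Phi_t)_{t\geq 0}$ generated by $\dot x=-\nabla F(x)$ consists of nonexpansive maps. For every $x$, the trajectory $\Phi_t(x)$ converges weakly to a minimizer of $F$ [4].

### 2.2 Stochastic differential equations

We use the augmented filtration $(\mathcal F_t)$ of $W$, so that $L^1(\Omega,\mathcal F_\infty)$ is separable. Under $(\mathrm H_\ell)$, equation (SDE-TA) has a unique continuous solution. It is a strong Markov process, and $\sup_{t\le T}\|X(t)\|$ has moments of all orders [15]. The noise is called *additive* if $\sigma$ does not depend on $x$.

The results whose limits we examine are the following.

**Theorem 2.1** ([1, Sections 3.2 and 4.1], smooth case). *Assume* (H) *and $\sigma_\infty\in L^2$.*

1. *If $\varepsilon\equiv0$, then $X(t)$ almost surely converges weakly to a minimizer of $F$.*
2. *Let $x^\star$ be the minimizer of least norm, and let $x_\varepsilon$ minimize $F+\frac\varepsilon2\|\cdot\|^2$. Suppose that $\varepsilon(t)\to0$, $\int\varepsilon=+\infty$ and $\int\varepsilon(t)(\|x^\star\|^2-\|x_{\varepsilon(t)}\|^2)\,dt<+\infty$. Then $X(t)\to x^\star$ almost surely.*

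## 3. The objective function

### 3.1 Construction

Let $\delta=10^{-3}$. Define the operator $D$ by $De_k=d_ke_k$, where $d_k=1-\delta/k$. The sequence $(d_k)$ is strictly increasing, and $(1-\delta)I\le D\le I$. Put $\|x\|_D^2=\langle Dx,x\rangle$.

**Lemma 3.1.** *There is a set $\mathcal C\subset\mathbb H\setminus\{0\}$ such that $\mathbb R_+\mathcal C$ is dense, $e^{sD}\mathcal C=\mathcal C$ for all $s\in\mathbb R$, and $\langle v,v'\rangle\ge-1$ for all $v,v'\in\mathcal C$.*

*Proof.* Take a dense sequence $(u_j)$ such that the coordinates $u_{j,k}$ of each $u_j$ are positive for all large $k$. Given $i\le j$, choose $n$ with $u_{i,k}u_{j,k}>0$ for $k\ge n$. Then

$$
\langle e^{sD}u_i,u_j\rangle\ge e^{sd_n}u_{i,n}u_{j,n}-\sum_{k<n}e^{sd_k}|u_{i,k}u_{j,k}|\longrightarrow+\infty\quad\text{as }s\to+\infty .
$$

The left side is continuous in $s$ and tends to $0$ as $s\to-\infty$. It is therefore bounded below by some $-m_{ij}\le0$. Set $v_j=u_j/(1+\max_{i\le j}m_{ij})$. The set $\mathcal C=\{e^{sD}v_j: s\in\mathbb R,\ j\ge1\}$ has the three properties. ∎

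Let $h(y)=\sup_{v\in\mathcal C}\langle v,y\rangle$. This function is sublinear and weakly lower semicontinuous, with values in $[0,+\infty]$. By Lemma 3.1,

$$
h(y)>0\ \text{ for }y\ne0,\qquad h(e^{sD}y)=h(y),\qquad h(-v)\le1\ \text{ for }v\in\mathcal C. \tag{3.1}
$$

We define $f$ as the Moreau envelope of $\frac12h^2$ for the norm $\|\cdot\|_D$, together with a companion function $N$:

$$
f(x)=\min_{y\in\mathbb H}\Big\{\tfrac12h(y)^2+\tfrac12\|x-y\|_D^2\Big\},\qquad N(x)=\big(\|x\|_D^2-2f(x)\big)^{1/2}. \tag{3.2}
$$

Let $y(x)$ be the minimizer in (3.2), and put $z(x)=x-y(x)$ and $\gamma(x)=h(y(x))$.

**Proposition 3.2.** *The following hold for all $x,x'\in\mathbb H$ and $\lambda\in\mathbb R$.*

1. *$f$ is convex and positively homogeneous of degree two, and $\operatorname{argmin}f=\{0\}$. Its gradient $\nabla f(x)=Dz(x)$ is $1$-Lipschitz.*
2. *$N$ is sublinear and $1$-Lipschitz, and vanishes only at $0$. Moreover,*
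$$\max\{\gamma(x),\|Dy(x)\|\}\le N(x)\le\|x\|,\qquad N(x-\lambda\nabla f(x))\ge N(x).$$
3. *$\langle\nabla f(x),y(x')\rangle\le\gamma(x)\gamma(x')$ and $\langle\nabla f(x),\nabla f(x')\rangle\ge-\gamma(x)\gamma(x')$.*
4. *$\langle\nabla f(x),x\rangle\ge\|z(x)\|_D^2$ and $\langle\nabla f(x),(I-D)x\rangle\ge\gamma(x)^2$.*

*Proof.* By [12], $f$ is convex and differentiable, $\nabla f=Dz$, and $z$ is nonexpansive for $\|\cdot\|_D$. Since $\|Dv\|\le\|v\|_D\le\|v\|$, the gradient is $1$-Lipschitz. Homogeneity is clear.

Write $y,z,\gamma$ for the values at $x$, and let $\xi=Dz$. Optimality in (3.2) gives

$$
\tfrac12h(y')^2\ge\tfrac12\gamma^2+\langle\xi,y'-y\rangle\qquad\text{for all }y'.
$$

Take $y'=e^{sD}y$ and $y'=(1+s)y$, and let $s\to0$ from both sides. Then take $y'=y+sv$ with $h(v)<+\infty$, and let $s\downarrow0$. We obtain

$$
\langle\xi,Dy\rangle=0,\qquad\langle\xi,y\rangle=\gamma^2,\qquad\langle\xi,v\rangle\le\gamma\,h(v). \tag{3.3}
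$$

The last inequality, applied to $v\in-\mathcal C$, gives $h(-\nabla f(x))\le\gamma(x)$ for every $x$. Applying it to $v=y(x')$ and to $v=-\nabla f(x')$ now proves item 3. If $\gamma=0$, then $y=\xi=0$ by (3.1), and so $x=0$.

From (3.3) we also get

$$
2f(x)=\gamma^2+\|z\|_D^2=\langle\xi,x\rangle,\qquad N(x)^2=\gamma^2+\|y\|_D^2,\qquad\langle\xi,Dx\rangle=\|Dz\|^2\le\|z\|_D^2 .
$$

This proves item 4, the bounds on $N$, and the positivity of $f$ and $N$ away from $0$.

Finally,
$$V(x):=\tfrac12N(x)^2=\max_{y'}\big\{\langle Dx,y'\rangle-\tfrac12\|y'\|_D^2-\tfrac12h(y')^2\big\}$$
is convex. Thus $N$ is the gauge of the convex set $\{2V\le1\}$, so it is sublinear. It is $1$-Lipschitz because $N\le\|\cdot\|$. The gradient $\nabla V(x)=Dy$ is orthogonal to $\xi$ by (3.3). Convexity of $V$ then gives $V(x-\lambda\xi)\ge V(x)$. ∎

The next result provides translations that increase $N$ while barely changing the gradient.

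**Proposition 3.3.** *There are vectors $w_n\rightharpoonup0$ with $\|w_n\|_D=1$ such that, for all $x\in\mathbb H$ and $r>0$,*

$$
\nabla f(x+rw_n)\to\nabla f(x),\qquad N(x+rw_n)^2\to N(x)^2+r^2 .
$$

*Proof.* Fix $v\in\mathcal C$ and set $w_n=-e^{nD}v/\|e^{nD}v\|_D$. By (3.1), $h(w_n)\to0$. Every weak cluster point of $(w_n)$ is thus a zero of $h$, so $w_n\rightharpoonup0$.

In the problem defining $f(x+rw_n)$, the candidate $y(x)+rw_n$ has value at most

$$
\tfrac12\big(\gamma(x)+rh(w_n)\big)^2+\tfrac12\|z(x)\|_D^2\longrightarrow f(x).
$$

Weak lower semicontinuity gives $\liminf f(x+rw_n)\ge f(x)$. Hence $f(x+rw_n)\to f(x)$, which gives the limit for $N$. Moreover, the optimality gap of the candidate tends to zero. By strong convexity of the problem, $y(x+rw_n)-y(x)-rw_n\to0$. Equivalently, $z(x+rw_n)\to z(x)$. ∎

### 3.2 A submartingale

**Lemma 3.4.** *Under $(\mathrm H_\ell)$, for every $a\in\mathbb H$, the process $N(X^a(t)-a)+\int_0^t\varepsilon(s)\|X^a(s)\|\,ds$ is a continuous submartingale.*

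*Proof.* Put $Y=X^a-a$. For $u<u'$,

$$
\mathbb E[Y(u')\mid\mathcal F_u]=Y(u)-(u'-u)\nabla f(Y(u))-\mathbb E\Big[\int_u^{u'}\!\big(\nabla f(Y(s))-\nabla f(Y(u))+\varepsilon(s)X^a(s)\big)ds\,\Big|\,\mathcal F_u\Big].
$$

Jensen's inequality and Proposition 3.2(2) yield

$$
\mathbb E[N(Y(u'))\mid\mathcal F_u]\ge N(Y(u))-\mathbb E\Big[\int_u^{u'}\!\big(\|Y(s)-Y(u)\|+\varepsilon(s)\|X^a(s)\|\big)ds\,\Big|\,\mathcal F_u\Big].
$$

Iterate this inequality along a partition of a bounded interval. As the mesh tends to zero, the total contribution of the terms $\|Y(s)-Y(u)\|$ tends to zero in $L^1$, by continuity and dominated convergence. ∎

## 4. Failure of strong convergence

### 4.1 Arbitrary Lipschitz diffusion terms

**Theorem 4.1.** *Let $\sigma$ satisfy $(\mathrm H_\ell)$, let $\int_0^\infty\varepsilon<+\infty$, and let $x_0\in\mathbb H$. Then, for all $a$ outside a meagre subset of $\mathbb H$,*

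$$
\mathbb P\big(X^a(t)\to a\big)=0 .
$$

**Remark 4.2.** The idea is to move the minimizer $m$ times, by nearly orthogonal steps of length $r$. Each step is invisible to the dynamic until the previous one has been corrected. The minimizer moves by only about $r\sqrt m$ in total, but the corrections decrease $N$ by about $rm$. Lemma 3.4 forbids this on bounded trajectories once $m$ is large.

*Proof.* Fix $R\in\mathbb N$ and let

$$
A(a)=\Big\{X^a(t)\to a,\ \ \sup_{t\ge0}\|X^a(t)\|\le R\Big\}.
$$

Convergent trajectories are bounded, so it suffices to show that $\{a:\mathbb P(A(a))>0\}$ is meagre.

*Step 1: a set of continuity.* In $L^1(\Omega)$ we have

$$
\mathbf 1_{A(a)}=\lim_{k\to\infty}\lim_{n\to\infty}\lim_{n'\to\infty}\exp\Big(-k\sup_{n\le t\le n'}\|X^a(t)-a\|-k\big(\sup_{t\le n'}\|X^a(t)\|-R\big)_+\Big).
$$

By Lemma A.3, each exponential depends continuously on $a$. Hence $a\mapsto\mathbf 1_{A(a)}$ is a Borel map into $L^1(\Omega)$. By Lemma A.1, its restriction to some dense $G_\delta$ set $\mathcal G$ is continuous.

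Suppose that $p:=\mathbb P(A(a_0))>0$ for some $a_0\in\mathcal G$. We will reach a contradiction. By continuity, there is $\rho>0$ such that

$$
\mathbb P\big(A(a)\cap A(a')\big)\ge p/2\qquad\text{for all }a,a'\in\mathcal U:=\{a\in\mathcal G:\|a-a_0\|_D\le\rho\}. \tag{4.1}
$$

In particular, $\|x_0\|\le R$, and $\|a\|\le R$ for $a\in\mathcal U$.

*Step 2: moving the minimizer.* Fix $m\ge1$ and $\eta>0$, and put $r=\rho/(2\sqrt m)$. We construct points $a_1,\dots,a_m\in\mathcal G$ and times $0=t_0<t_1<\dots<t_m$. Write $X^i=X^{a_i}$.

Given $a_{i-1}$, use dominated convergence to choose $t_i>t_{i-1}$ such that $Y_i:=X^{i-1}(t_i)-a_{i-1}$ satisfies

$$
\mathbb E\big[\mathbf 1_{A(a_{i-1})}\|Y_i\|\big]\le\eta. \tag{4.2}
$$

Next choose $a_i\in\mathcal G$ such that

$$
\begin{gathered}
\|a_i-a_0\|_D^2<\|a_{i-1}-a_0\|_D^2+2r^2,\qquad
\mathbb E\sup_{t\le t_i}\|X^i(t)-X^{i-1}(t)\|<\eta,\\
\mathbb E\Big|N\big(X^{i-1}(t_i)-a_i\big)-\sqrt{N(Y_i)^2+r^2}\Big|<\eta .
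\end{gathered}\tag{4.3}
$$

To see that this is possible, first put $a_{i-1}-rw_n$ in place of $a_i$. For large $n$, all three inequalities hold, by Proposition 3.3, Lemma A.3 and dominated convergence. They define an open set of points $a_i$, and this set meets the dense set $\mathcal G$.

Since $2mr^2<\rho^2$, all the $a_i$ belong to $\mathcal U$. Put $X=X^m$. Then

$$
\mathbb E\sup_{t\le t_i}\|X(t)-X^{i-1}(t)\|\le m\eta,\qquad i=1,\dots,m. \tag{4.4}
$$

*Step 3: summing the corrections.* Let $\tau=\inf\{t:\|X(t)\|\ge R+1\}$. Define $U(t)=N(X(t)-a_i)$ for $t\in[t_i,t_{i+1}[$, with $t_{m+1}=+\infty$. Separating continuous increments from jumps gives

$$
2R+1\ge U(t_m\wedge\tau)-U(0)=\sum_{i=1}^m\Delta_i+\sum_{i=1}^m\mathbf 1_{\{\tau\ge t_i\}}J_i(X(t_i)), \tag{4.5}
$$

where

$$
\Delta_i=N\big(X(t_i\wedge\tau)-a_{i-1}\big)-N\big(X(t_{i-1}\wedge\tau)-a_{i-1}\big),\qquad J_i(x)=N(x-a_i)-N(x-a_{i-1}).
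$$

Apply Lemma 3.4 to $X^{i-1}$, with optional stopping at $t_{i-1}\wedge\tau$ and $t_i\wedge\tau$. Replacing $X^{i-1}$ by $X$ through (4.4), we get

$$
\mathbb E\Delta_i\ge-2m\eta-(R+1+m\eta)\int_{t_{i-1}}^{t_i}\varepsilon .
$$

The function $J_i$ is $2$-Lipschitz, and $\sqrt{N(Y_i)^2+r^2}-N(Y_i)\ge(r-\|Y_i\|)_+$. By (4.3) and (4.4),

$$
\mathbb E\big[\mathbf 1_{\{\tau\ge t_i\}}J_i(X(t_i))\big]\ge\mathbb E\big[\mathbf 1_{\{\tau\ge t_i\}}(r-\|Y_i\|)_+\big]-(2m+1)\eta .
$$

The event $\{\tau\ge t_i\}$ contains $A(a_m)\cap A(a_{i-1})$. By (4.1) and (4.2), the last expectation is therefore at least $rp/2-\eta$. Taking expectations in (4.5),

$$
2R+1\ge\frac{mrp}{2}-m(4m+2)\eta-(R+1+m\eta)\|\varepsilon\|_{L^1}.
$$

This inequality no longer involves the $a_i$ or the $t_i$, and it holds for every $\eta>0$. Hence

$$
\frac{p\rho\sqrt m}{4}\le2R+1+(R+1)\|\varepsilon\|_{L^1}.
$$

This is false for large $m$. ∎

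### 4.2 Square-integrable Lipschitz modulus

We now remove the exceptional set when $\ell\in L^2$. This class contains every additive noise, whatever its size, rank and dependence on time. It also contains every $\sigma(t,x)=\alpha(t)B(x)$ with $B$ Lipschitz and $\alpha\in L^2$ locally bounded.

**Theorem 4.3.** *Let $\varepsilon\equiv0$, and let $\sigma$ satisfy $(\mathrm H_\ell)$ with $\ell\in L^2$. Let $a,x_0\in\mathbb H$, excluding the trivial case where $x_0=a$ and $\sigma(t,a)=0$ for almost every $t$. Then:*

1. *$\mathbb P(X^a(t)\to a)=0$.*
2. *If $\int_0^\infty\|\sigma(t,a)\|_{\rm HS}^2\,dt=+\infty$, then $\limsup_{t\to\infty}\|X^a(t)\|=+\infty$ almost surely.*

Together with Theorem 2.1(1), this gives the following.

**Corollary 4.4.** *Let $\varepsilon\equiv0$, and let the noise be additive, bounded and not almost everywhere zero. Let $a,x_0\in\mathbb H$. If $\sigma_\infty\in L^2$, then almost surely $X^a(t)$ converges to $a$ weakly but not strongly. If $\sigma_\infty\notin L^2$, then almost surely $X^a$ is unbounded, and so it does not converge weakly.*

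By translation, we may take $a=0$ for the rest of this section. We write $X=X^0$ and

$$
\Sigma(u,t)=\int_u^t\|\sigma(s,0)\|_{\rm HS}^2\,ds,\qquad\varsigma(u)=\Sigma(u,\infty)^{1/2}\in[0,+\infty].
$$

The symbols $\mathbb P_{u,x}$ and $\mathbb E_{u,x}$ refer to the solution started from $x$ at time $u$.

#### 4.2.1 Retention of the noise energy

Convexity gives $\mathbb E_{u,0}\|X(T)\|^2\le\Sigma(u,T)$ for additive noise. For our $f$, this bound can be reversed up to a constant.

**Proposition 4.5.** *For every additive noise and all $u<T$, we have $\mathbb E_{u,0}\|X(T)\|^2\ge\frac14\Sigma(u,T)$.*

*Proof.* Replace $\sigma$ by $0$ outside $[u,T]$, and set $X=0$ on $]-\infty,u]$. Put $\Sigma=\Sigma(u,T)$ and $E(t)=\mathbb E\|X(t)\|^2$. The function $E$ is nonincreasing after $T$. Write $y_t,z_t,\gamma_t$ for the values of $y,z,\gamma$ at $X(t)$.

Apply Itô's formula to $\|x\|^2$ and to $\langle(I-D)x,x\rangle$. By Proposition 3.2(4),

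$$
\int_{\mathbb R}\mathbb E\|z_t\|^2dt\le\Sigma,\qquad\int_{\mathbb R}\mathbb E\gamma_t^2\,dt\le\frac\delta2\,\Sigma. \tag{4.6}
$$

Let $\kappa=100$, and define

$$
M_t=\int_t^{t+\kappa}\sigma\,dW,\qquad G_t=\int_t^{t+\kappa}\nabla f(X(s))\,ds,\qquad\Gamma_t=\int_t^{t+\kappa}\gamma_s\,ds .
$$

Let $G_t',\Gamma_t'$ be the same quantities for the solution driven by $-W$. Then $(-M_t,G_t',\Gamma_t')$ has the same law as $(M_t,G_t,\Gamma_t)$. By Proposition 3.2(3),

$$
\|M_t-G_t\|^2+\|M_t+G_t'\|^2=\|M_t\|^2+\|M_t-G_t+G_t'\|^2+2\langle G_t,G_t'\rangle\ge\|M_t\|^2-2\Gamma_t\Gamma_t' .
$$

Hence the increment $v_t:=X(t+\kappa)-X(t)=M_t-G_t$ satisfies

$$
\mathbb E\|v_t\|^2\ge\tfrac12\mathbb E\|M_t\|^2-\mathbb E\Gamma_t^2 .
$$

Proposition 3.2(3) and Young's inequality also give

$$
\|X(t+\kappa)\|^2-\|X(t)\|^2=2\langle y_t+z_t,v_t\rangle+\|v_t\|^2\ge2\langle y_t,M_t\rangle-2\gamma_t\Gamma_t-10\|z_t\|^2+\tfrac9{10}\|v_t\|^2 .
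$$

Taking expectations,

$$
E(t+\kappa)-E(t)\ge\tfrac9{20}\mathbb E\|M_t\|^2-\mathbb E\big[\Gamma_t^2+2\gamma_t\Gamma_t\big]-10\,\mathbb E\|z_t\|^2 .
$$

Integrate over $t\in\,]-\infty,T]$. The left side gives $\int_T^{T+\kappa}E\le\kappa E(T)$. On the right, $\int\mathbb E\|M_t\|^2dt=\kappa\Sigma$ and $\|\Gamma\|_{L^2(\mathbb R)}\le\kappa\|\gamma\|_{L^2(\mathbb R)}$. With (4.6), we obtain

$$
\kappa E(T)\ge\Big(\tfrac9{20}\kappa-\tfrac\delta2(\kappa^2+2\kappa)-10\Big)\Sigma=29.9\,\Sigma\ge\tfrac\kappa4\Sigma .\qquad∎
$$

**Lemma 4.6.** *If $\ell\in L^2$, there are $u_1\ge0$ and $c>0$ such that*

$$
\mathbb P_{u,x}\Big(\limsup_{t\to\infty}\|X(t)\|\ge\varsigma(u)/6\Big)\ge c\qquad\text{whenever }u\ge u_1\text{ and }\|x\|<\varsigma(u)/6 .
$$

*Proof.* Let $\widehat X$ start from $0$ at time $u$, with the additive noise $\sigma(t,0)$. Monotonicity of $\nabla f$, Itô's formula and Lemma A.4 give

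$$
\mathbb E\|X(t)-\widehat X(t)\|^2\le\|x\|^2+\int_u^t\ell^2\,\mathbb E\|X\|^2ds\le\|x\|^2+C\big(\|x\|^2+\Sigma(u,t)\big)\int_u^\infty\ell^2 .
$$

For large $t$ we have $\|x\|^2<\Sigma(u,t)/36$. If $u_1$ is large enough, depending only on $\ell$, the right side is then at most $\Sigma(u,t)/16$. Proposition 4.5 and the triangle inequality in $L^2$ yield $\mathbb E\|X(t)\|^2\ge\Sigma(u,t)/16$.

By Lemmas A.2(1) and A.4, $\mathbb P_{u,x}(\|X(t)\|^2\ge\Sigma(u,t)/32)\ge c$ for all large $t$. By Fatou's lemma, with probability at least $c$ this event occurs for infinitely many integers $t$. ∎

#### 4.2.2 Proof of Theorem 4.3

Suppose first that $\varsigma\equiv+\infty$. By Lemma 4.6 and the Markov property, the event $\{\limsup\|X(t)\|=+\infty\}$ has conditional probability at least $c$ given $\mathcal F_u$, for all $u\ge u_1$. By Lévy's law, Lemma A.2(2), it has probability one. This proves item 2, and also item 1 in this case.

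From now on, $\varsigma(0)<+\infty$ and $A=\{X(t)\to0\}$.

*Step 1: almost surely on $A$, for every $\eta>0$ and all large $t$,*

$$
\|X(t)\|\ge\varsigma(t)/6\qquad\text{and}\qquad N(X(t))\le\eta\|X(t)\|. \tag{4.7}
$$

By Lévy's law, $\mathbb P_{u,X(u)}(A^c)\to0$ almost surely on $A$, as $u\to\infty$ through the rationals. Lemma 4.6 then gives the first inequality at large rational times.

Lemmas 3.4 and A.4 give $\mathbb E_{u,x}N(X(t))\ge N(x)$ and $\mathbb E_{u,x}N(X(t))^2\le C(\|x\|^2+\varsigma(u)^2)$. Apply Lemma A.2(1) to $N(X(t))$, and then Fatou's lemma along the integers. This yields

$$
N(x)^2\le C\big(\|x\|^2+\varsigma(u)^2\big)\,\mathbb P_{u,x}(A^c).
$$

The second inequality follows at large rational times. Both inequalities extend to all large times by continuity.

*Step 2: the event*
$$A_*=\{X(t)\ne0\text{ for large }t,\ \ N(X(t))/\|X(t)\|\to0\}$$
*has probability zero.*

By Lévy's law, it suffices to show that $\mathbb P_{u,x}(A_*)\le\frac12$ for all $(u,x)$. Let $X$ and $X'$ start from $x$ at time $u$ and be driven by $W$ and $-W$ respectively. They have the same law. It is therefore enough to show that the event $B$ on which both satisfy $A_*$ is null.

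Put $S=X+X'$ and $\nu=N(X)+N(X')$. Since $\nabla f(x)=Dx-Dy(x)$,

$$
dS=(-DS+b)\,dt+\varrho\,dW,\qquad\|b\|\le\nu,\qquad\|\varrho\|_{\rm HS}\le\ell\|X-X'\| .
$$

Let $\xi=\nabla f(X)$ and $\xi'=\nabla f(X')$. Items 2 and 3 of Proposition 3.2 give $\|\xi-\xi'\|^2\le\|\xi+\xi'\|^2+\nu^2$. Therefore

$$
(1-\delta)\|X-X'\|\le\|\xi-\xi'\|+\nu\le\|\xi+\xi'\|+2\nu\le\|S\|+3\nu. \tag{4.8}
$$

In particular, $\|X\|+\|X'\|\le3\|S\|+4\nu$. On $B$, it follows that $S(t)\ne0$ for large $t$ and that $\beta:=\nu/\|S\|\to0$. Now $N(S)\le\nu$, and $N$ is weakly lower semicontinuous and vanishes only at $0$. Hence

$$
S(t)/\|S(t)\|\rightharpoonup0\qquad\text{on }B. \tag{4.9}
$$

We first show that $\beta$ is integrable at infinity on $B$, and then that this contradicts (4.9).

For an integer $\theta\ge u$, let $T=\inf\{t\ge\theta:4\nu(t)\ge\|S(t)\|\}$. On $[\theta,T[$ we have $S\ne0$, and (4.8) gives $\|\varrho\|_{\rm HS}\le2\ell\|S\|$. Whenever we apply Itô's formula on this interval, we also stop when $\|S\|\le1/j$ and then let $j\to\infty$. Set

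$$
\mu=\mathbf 1_{[\theta,T[}\,\frac{\langle S,DS-b\rangle}{\|S\|^2},\qquad g(t)=\exp\int_\theta^t\mu .
$$

On $[\theta,T[$ we have $\frac12\le\mu\le2$. On this interval, $\log(g\|S\|)$ has drift bounded by $C\ell^2$ and diffusion coefficient bounded by $2\ell$. Since $\ell\in L^2$, the process $g\|S\|$ has a finite positive limit almost surely on $\{T=\infty\}$.

By Lemma 3.4, $\nu$ is a continuous nonnegative submartingale. Let $M$ be the martingale part of its Doob–Meyer decomposition. Integration by parts gives

$$
g(t)\nu(t)\ge\int_\theta^tg\,dM+\int_\theta^t\mu g\nu\,ds .
$$

On $\{T=\infty\}$ the left side is bounded. The stochastic integral is thus bounded above, so it converges by Lemma A.2(3). Consequently $\int_\theta^\infty g\nu<+\infty$. Since $g\|S\|$ has a positive limit,

$$
\int_\theta^\infty\beta\,dt<+\infty\qquad\text{almost surely on }\{T=\infty\}. \tag{4.10}
$$

Now let $q_k(x)=\|Q_kx\|^2/\|x\|^2$. Uniformly in $k$, we have $\|\nabla q_k(x)\|\le C/\|x\|$ and $\|\nabla^2q_k(x)\|\le C/\|x\|^2$. Because $(d_k)$ is increasing,

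$$
\langle\nabla q_k(x),Dx\rangle=\frac{2\big((1-q_k)\|Q_kx\|_D^2-q_k\|P_kx\|_D^2\big)}{\|x\|^2}\ge2q_k(1-q_k)(d_{k+1}-d_k)\ge0 .
$$

For $\eta>0$, let $T'=T\wedge\inf\{t\ge\theta:\int_\theta^{t\wedge T}\beta\ge\eta\}$. Itô's formula up to $t\wedge T'$ and the inequality $q_k\ge0$ give

$$
\mathbb E\big[\mathbf 1_{\{T'=\infty\}}q_k(S(t))\big]\le\mathbb E\big[\mathbf 1_{\{T>\theta\}}q_k(S(\theta))\big]+C\eta+C\int_\theta^\infty\ell^2 .
$$

By (4.9), $q_k(S(t))\to1$ on $B$ as $t\to\infty$. Also $q_k\to0$ pointwise as $k\to\infty$. Letting first $t$ and then $k$ tend to infinity, we get

$$
\mathbb P\big(B\cap\{T'=\infty\}\big)\le C\eta+C\int_\theta^\infty\ell^2 .
$$

Almost surely on $B$, we have $T'=\infty$ for all large $\theta$, by (4.10) and $\beta\to0$. Hence $\mathbb P(B)\le C\eta$. Since $\eta$ is arbitrary, $\mathbb P(B)=0$.

*Step 3: the trajectory is not absorbed at $0$.*

By Steps 1 and 2, almost surely on $A$ the process $X$ vanishes at arbitrarily large times. By (4.7), the continuous process $Z(t)=\|X(t)\|+\varsigma(t)$ then reaches $0$. Once it does, it stays there, by uniqueness. Since the trivial case is excluded, $Z(0)>0$.

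It remains to show that $\mathbb P(Z(T)=0)=0$ for each integer $T$. We may assume that $\varsigma(T)=0$. Itô's formula gives

$$
\tfrac{d}{dt}\mathbb E\|X\|^2\ge-(2+\ell^2)\,\mathbb E\|X\|^2+\tfrac12\|\sigma(t,0)\|_{\rm HS}^2 .
$$

Thus $\mathbb E_{u,x}\|X(T)\|^2\ge c_T(\|x\|^2+\varsigma(u)^2)$ for $u\le T$. By Lemmas A.2(1) and A.4, there is $c_T'>0$ such that $\mathbb P_{u,x}(X(T)\ne0)\ge c_T'$ whenever $\|x\|+\varsigma(u)>0$.

Let $\zeta_j=T\wedge\inf\{t:Z(t)\le1/j\}$. Then $Z(\zeta_j)>0$, so the strong Markov property gives

$$
\mathbb P\big(Z(T)=0\mid\mathcal F_{\zeta_j}\big)\le1-c_T' .
$$

Up to a null set, $\{Z(T)=0\}=\{Z(\zeta_j)\to0\}$, and the latter event belongs to $\bigvee_j\mathcal F_{\zeta_j}$. By Lévy's law, it is null. This proves $\mathbb P(A)=0$. ∎

## 5. Strong convergence induced by noise

The next result shows that Theorems 4.1 and 4.3 are sharp. The noise acts multiplicatively on high coordinates during short bursts, and it does not depend on $a$.

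**Theorem 5.1.** *Let $\varepsilon\equiv0$ and $x_0\in\mathbb H$. Let $\ell\ge0$ be bounded and measurable, with $\ell\notin L^2$. Let $K\subset\mathbb H$ be a countable union of compact sets. Then there is a diffusion term, with $\mathbb K=\mathbb R$, which satisfies $(\mathrm H_\ell)$ and $\sigma_\infty\le\ell$, and for which*

$$
\mathbb P\big(X^a(t)\to a\big)=1\qquad\text{for every }a\in K .
$$

**Remark 5.2.** This noise satisfies (H), and it vanishes at infinity if $\ell$ does. Every Borel probability measure on $\mathbb H$ is carried by a countable union of compact sets. The meagre set in Theorem 4.1 can therefore have full measure for any probability measure fixed in advance.

*Proof.* Write $K=\bigcup_jK_j$, with $K_j$ compact and increasing. Let $\Pi$ be the projection onto the closed unit ball, and let $\Phi_t$ be the gradient flow of $f$. We will choose integers $n_j$ and disjoint intervals $I_j=[s_j,s_j'[$ with $\int_{I_j}\ell^2=1$, and set

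$$
\sigma(t,x)=\ell(t)\,\Pi(Q_{n_j}x)\ \text{ for }t\in I_j,\qquad\sigma(t,x)=0\ \text{ for }t\notin\textstyle\bigcup_jI_j .
$$

The required bounds on $\sigma$ are immediate. Write $Y^a=X^a-a$ and $s_0'=0$.

*Step 1: choice of the bursts.* Suppose that $\sigma$ is defined up to $s_{j-1}'$. Choose $n_j$ such that $\|Q_{n_j}a\|\le2^{-j}$ on $K_j$. For $t\ge s_{j-1}'$, put

$$
x^a(t)=\Phi_{t-s_{j-1}'}\big(Y^a(s_{j-1}')\big).
$$

Since $x^a(t)\rightharpoonup0$, dominated convergence gives $(\mathbb E\|P_{n_j}x^a(t)\|^2)^{1/2}\to0$. By nonexpansiveness and Lemma A.3, these functions of $a$ are Lipschitz uniformly in $t$. The convergence is therefore uniform on $K_j$. Choose $s_j\ge s_{j-1}'+1$ such that

$$
\mathbb E\|P_{n_j}x^a(t)\|^2\le4^{-j}\qquad\text{for }t\ge s_j,\ a\in K_j .
$$

Since $\ell\notin L^2$, we can then choose $s_j'$ with $\int_{s_j}^{s_j'}\ell^2=1$.

*Step 2: the noise is almost radial.* Fix $a\in K_{j_0}$ and $j\ge j_0$, and drop the superscript $a$. On $I_j$,

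$$
dY=-\nabla f(Y)\,dt+\ell\,(\Pi(Y)+\chi)\,dW,\qquad\chi:=\Pi(Q_{n_j}X)-\Pi(Y).
$$

Let $\lambda$ solve $d\lambda=\ell\min\{\lambda,1/\|x(t)\|\}\,dW$ with $\lambda(s_j)=1$, where $1/0=+\infty$. On $I_j$ we have $\lambda\ge0$ and $\mathbb E[\lambda(t)^2\mid\mathcal F_{s_j}]\le e$. By homogeneity, $\widehat Y(t)=\lambda(t)x(t)$ satisfies

$$
d\widehat Y=-\nabla f(\widehat Y)\,dt+\ell\,\Pi(\widehat Y)\,dW,\qquad\widehat Y(s_j)=Y(s_j).
$$

Since $x(t)$ is $\mathcal F_{s_j}$-measurable, $\mathbb E\|P_{n_j}\widehat Y(t)\|^2\le e\,4^{-j}$. Moreover,

$$
\|\chi\|\le\|Q_{n_j}a-P_{n_j}Y\|\le2^{-j}+\|P_{n_j}\widehat Y\|+\|Y-\widehat Y\| .
$$

Monotonicity of $\nabla f$ and Itô's formula now give

$$
\tfrac d{dt}\mathbb E\|Y-\widehat Y\|^2\le C\ell^2\big(\mathbb E\|Y-\widehat Y\|^2+4^{-j}\big).
$$

By Grönwall's inequality, with an absolute constant $C$,

$$
\mathbb E\|\chi(t)\|^2\le C4^{-j}\qquad\text{for }t\in I_j,\ j\ge j_0. \tag{5.1}
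$$

*Step 3: convergence.* Let $\eta(t)>0$ be a nonincreasing $C^1$ function equal to $2^{-j}$ on $I_j$. Put $\phi(t,y)=(\eta(t)^2+\|y\|^2)^{1/2}$. Then

$$
\partial_t\phi\le0,\qquad\langle\nabla\phi,\nabla f(y)\rangle\ge0,\qquad0\le\nabla^2\phi\le\eta^{-1}I,\qquad\langle\nabla^2\phi\,\Pi(y),\Pi(y)\rangle\le\frac{\eta^2\|y\|^2}{\phi^3}\le\eta .
$$

On $I_j$, the second-order term in Itô's formula for $\phi(t,Y(t))$ is thus at most $\ell^2(2^{-j}+2^j\|\chi\|^2)$. By (5.1), its integral over $I_*:=\bigcup_{j\ge j_0}I_j$ is almost surely finite.

The other drift terms are nonpositive and $\phi\ge0$, so the martingale part of $\phi(t,Y(t))$ is almost surely bounded below. By Lemma A.2(3), it converges and has finite quadratic variation. Hence $\phi(t,Y(t))$ has a finite limit, and so does $\|Y(t)\|$. Moreover,

$$
\int_{I_*}\ell^2\,\Big\langle\frac{Y}{\phi(t,Y)},\,\Pi(Y)+\chi\Big\rangle^2dt<+\infty .
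$$

By (5.1), $\int_{I_*}\ell^2\|\chi\|^2<+\infty$ almost surely, so we may delete $\chi$ from this integral. If $\lim\|Y(t)\|$ were positive, the remaining inner product would have a positive limit. This would contradict $\int_{I_*}\ell^2=+\infty$. Hence $Y(t)\to0$ almost surely. ∎

## 6. Conclusion, Perspectives

In infinite dimension, no Lipschitz diffusion term guarantees strong convergence of (SDE-TA) for all smooth convex objectives when the Tikhonov parameter is integrable. On the translates of a single function, noise can succeed for a prescribed countable union of compact sets of minimizers. For a generic minimizer, it fails almost surely. Two questions remain open.

- Our function has a Lipschitz gradient but is not twice differentiable at its minimizer. Do Theorems 4.1 and 4.3 hold for some $C^2$ objective?
- The proof of Theorem 4.1 uses continuous dependence of the solution on the drift. Does the conclusion hold for weak solutions with a merely measurable diffusion term?

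## Appendix A. Auxiliary results

### A.1 Deterministic results

**Lemma A.1** ([16, Theorem 8.38]). *A Borel map from a complete separable metric space to a separable metric space has a continuous restriction to some dense $G_\delta$ set.*

### A.2 Stochastic results

The next three facts are classical; see [17, Chapters II and V] for the last two.

**Lemma A.2.**

1. *(Paley–Zygmund.) If $Z\ge0$ and $0<\mathbb EZ^2<+\infty$, then $\mathbb P(Z\ge\frac12\mathbb EZ)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$.*
2. *(Lévy.) If $(\mathcal G_t)$ is a filtration and $A\in\bigvee_t\mathcal G_t$, then $\mathbb P(A\mid\mathcal G_t)\to\mathbf 1_A$ almost surely, as $t\to\infty$ through the integers or the rationals.*
3. *Almost surely, a continuous real local martingale either converges and has finite quadratic variation, or is unbounded both above and below.*

**Lemma A.3.** *Under $(\mathrm H_\ell)$, for each $T$ there is $C_T$ such that, for all $a,a'\in\mathbb H$,*

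$$
\mathbb E\sup_{t\le T}\|X^{a'}(t)-X^a(t)\|^2\le C_T\,\mathbb E\int_0^T\|\nabla f(X^a(s)-a')-\nabla f(X^a(s)-a)\|^2ds\le C_TT\|a-a'\|^2 .
$$

*Proof.* The difference of the two drifts has norm at most
$$(1+\varepsilon)\|X^{a'}-X^a\|+\|\nabla f(X^a-a')-\nabla f(X^a-a)\|.$$
The difference of the diffusion terms has norm at most $\ell\|X^{a'}-X^a\|$. Doob's inequality and Grönwall's inequality give the first bound. The second holds because $\nabla f$ is $1$-Lipschitz. ∎

**Lemma A.4.** *In the setting of Section 4.2, with $a=0$, $\varepsilon\equiv0$ and $\ell\in L^2$,*

$$
\big(\mathbb E_{u,x}\|X(t)\|^4\big)^{1/2}\le e^{6\|\ell\|_{L^2}^2}\big(\|x\|^2+6\Sigma(u,t)\big).
$$

*Proof.* Let $m(t)=\mathbb E_{u,x}\|X(t)\|^4$. Since $\langle\nabla f(x),x\rangle\ge0$, Itô's formula gives
$$m'\le12\|\sigma(t,0)\|_{\rm HS}^2\sqrt m+12\ell^2m.$$
Apply Grönwall's inequality to $\sqrt{m+\eta}$ and let $\eta\downarrow0$. ∎
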